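# Gaussian Noise Sensitivity of Homogeneous Complex Polynomials: Porter–Thomas Is Asymptotically Stablest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Kindler showed that the squared permanent of an $n\times n$ Gaussian matrix is sensitive to noise of level $\omega(1/n)$. We ask how much more stable another amplitude of degree $n$ can be. For every homogeneous holomorphic polynomial $P$ of degree $n$, in any number of standard complex Gaussian variables, we show that the noise threshold of $|P|$ is $\Theta(1/n)$, with absolute constants. For noise of level $\omega(1/n)$ we find the optimal constants. They are those of the Porter–Thomas (exponential) law: given a noisy copy of the input, $|P|^2$ dominates an exponential variable in convex order, up to an error whose mean tends to zero. We also prove, at every noise level, a sharp bound on all monotone scores of a noisy sample.

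## 1 Introduction

**Amplitudes.** Let $X$ be a standard complex Gaussian vector in $\mathbb C^N$, with law $d\gamma=\pi^{-N}e^{-|z|^2}dz$. An *amplitude of degree* $n\ge1$ is a polynomial $P\in\mathbb C[z_1,\dots,z_N]$, with no conjugate variables, such that

1. $P$ is homogeneous of degree $n$, and
2. $\mathbb E|P(X)|^2=1$.

The number of variables is arbitrary. Up to normalization, the permanent and the determinant are amplitudes. So is every nonzero transition amplitude between two $n$-boson states, viewed as a function of the matrix of a linear-optical network.

**Noise sensitivity of amplitudes.** For $0<\epsilon\le1$, an $\epsilon$-noise of $X$ is $Y=\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,U$, where $U$ is an independent copy of $X$. Throughout,
$$f=|P|^2,\qquad g(X)=\mathbb E[f(Y)\mid X],\qquad q=(1-\epsilon)^n,$$
and $\xi,\xi_1,\xi_2$ are independent exponential variables of mean one.

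Kalai and Kindler [KK] computed the Hermite weights of $f$ for the permanent, and deduced that the correlation of $f$ and $g$ vanishes when $\epsilon n\to\infty$. They also suggested studying absolute values of other polynomials. We ask the extremal question: *among all amplitudes of degree $n$, which is the most stable under noise?*

A candidate is
$$P_N=\frac{z_1^n+\dots+z_N^n}{\sqrt{N\,n!}},\qquad N\to\infty. \tag{1}$$
By the central limit theorem, $f(X)$ then tends to $\xi$, the Porter–Thomas law. For this family $g-(qf+1-q)\to0$ in $L^2$, so the correlation of $f$ and $g$ tends to $1$ for all fixed $n$ and $\epsilon<1$. This happens even when $f(X)$ and $f(Y)$ are nearly independent. We therefore measure stability by comparing $f(X)$ with $f(Y)$.

**Theorem 1.** *Let $P$ be an amplitude of degree $n$, and let $Y$ be an $\epsilon$-noise of $X$.*

*(i) For every $\epsilon$,*
$$\tfrac18(1-q)\le \mathbb E\big(|P(X)|-|P(Y)|\big)^2\le 2(1-q).$$

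*(ii) If $\epsilon n\to\infty$ then, uniformly in $P$ and $N$,*
$$\mathbb E|f(X)-f(Y)|\ge1-o(1),\qquad \mathbb E|P(X)P(Y)|\le\frac\pi4+o(1),$$
*and $\inf_h\mathbb E|f(Y)-h(X)|\ge\ln2-o(1)$, where $h$ ranges over all measurable real functions.*

*(iii) For every $\epsilon$, and every nondecreasing $\phi:(0,\infty)\to\mathbb R$ for which the expectations are finite,*
$$\mathbb E[g\,\phi(f)]\le q\,\mathbb E[f\phi(f)]+(1-q)\,\mathbb E\int_0^f\phi(t)\,dt .$$

*The family (1) shows that the three constants in (ii) are optimal, and that (iii) is sharp for every $n$ and $\epsilon$.*

Part (ii) comes from a statement about the whole conditional law of $f(Y)$, which is our main result. A nonnegative variable $V$ with mean $a$ *dominates $a\xi$ in convex order* if $\mathbb E\psi(V)\ge\mathbb E\psi(a\xi)$ for all convex $\psi$. Equivalently, $\mathbb E\min(V,t)\le a(1-e^{-t/a})$ for all $t>0$. We measure the failure of this property by
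$$D_\epsilon(X)=\sup_{t>0}\Big(\mathbb E[\min(f(Y),t)\mid X]-g(X)\big(1-e^{-t/g(X)}\big)\Big)\ \ge 0 .$$

**Theorem 2.** *For every $\delta>0$ there is a $c$ such that $\mathbb E D_\epsilon\le\delta$ for every amplitude of degree $n$ and every $\epsilon\in[c/n,1]$.*

The Hermite weights of a general $f$ have no usable formula, and they can be dominated by rare events. We use instead the geometry of the sets $\{f<t\}$. On these sets Hörmander's $\bar\partial$-inequality improves by a factor $d$ for functions that rotate like $\bar z^{\,d}$. This gives (iii), and it gives $D_1=0$. The improved inequality also tolerates slowly varying cutoffs, and this lets us pass from $\epsilon=1$ to $\epsilon=\omega(1/n)$.

Some concrete estimates follow from (iii).

**Corollary 3.** *For every amplitude and every $\epsilon$,*
$$\mathbb E[fg]\le\frac{1+q}2\,\mathbb Ef^2,\qquad \tfrac12\,\mathbb E|f-g|\ge(1-q)\sup_{t>0}\,t\Pr(f\ge t),$$
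$$1-q\le\mathbb E\Big[f(X)\ln\frac{f(X)}{f(Y)}\Big]\le\ln\frac1q. \tag{2}$$

**Noise sensitivity of $n$-photon states.** Amplitudes of degree $n$ are exactly the Bargmann functions of pure $n$-photon states. The measure $f\,d\gamma$ is the outcome law of heterodyne detection. The measure $g\,d\gamma$ is the outcome law when each photon is lost with probability $\epsilon$, so $q$ is the probability that none is lost.

Score an outcome $z$ by $f(z)$, in the manner of cross-entropy benchmarking [B+]. Part (iii) says that, for every such state, the score of a lossy sample is stochastically dominated by the following variable: take the score of an ideal sample and, with probability $1-q$, multiply it by an independent uniform number in $[0,1]$.

**What is not proved.** The proof of Theorem 2 uses compactness and gives no explicit $c(\delta)$. For bounded $\epsilon n$, we find the optimal bound on $\mathbb E|f(X)-f(Y)|$ only for multilinear amplitudes. We do not treat real Gaussians.

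Section 2 describes earlier work. Section 3 proves parts (i) and (iii) and the corollary. Section 4 proves Theorem 2 and part (ii), and discusses sharpness and BosonSampling. The multilinear case is in the appendix.

## 2 Background

### 2.1 Noise sensitivity

The subject begins with Benjamini, Kalai and Schramm [BKS]. The models for our question are Borell's theorem that halfspaces are the stablest sets of a given Gaussian measure [Bo], and the Majority Is Stablest theorem [MOO].

Put $\rho=\sqrt{1-\epsilon}$ and $T_\rho u(z)=\mathbb Eu(\rho z+\sqrt\epsilon\,U)$, so that $g=T_\rho f$. Write $\partial_j=\partial/\partial z_j$ and $\bar\partial_j=\partial/\partial\bar z_j$. The complex Hermite polynomials $H_{\alpha\beta}$, with $\alpha,\beta\in\mathbb N^N$, form an orthonormal basis of $L^2(\gamma)$ and satisfy
$$T_\rho H_{\alpha\beta}=\rho^{|\alpha|+|\beta|}H_{\alpha\beta},\quad \partial_jH_{\alpha\beta}=\sqrt{\alpha_j}\,H_{\alpha-e_j,\beta},\quad \bar\partial_jH_{\alpha\beta}=\sqrt{\beta_j}\,H_{\alpha,\beta-e_j}.$$

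A function $u$ has *charge $-d$* if $u(e^{i\theta}z)=e^{-id\theta}u(z)$. It is *circular* if it has charge $0$. A circular function involves only terms with $|\alpha|=|\beta|$. We write $W_k(u)$ for its squared weight on $|\alpha|=|\beta|=k$, so that $\|\bar\partial u\|_2^2=\sum_kkW_k(u)$.

Gaussian integration by parts reads $\mathbb E[z_jG]=\mathbb E[\bar\partial_jG]$. It gives $\bar\partial_jT_\rho u(z)=\rho\epsilon^{-1/2}\,\mathbb E[U_j\,u(\rho z+\sqrt\epsilon\,U)]$, and so, by Bessel's inequality,
$$|\bar\partial T_\rho u|\le\epsilon^{-1/2}\|u\|_\infty. \tag{3}$$

### 2.2 BosonSampling and noise

BosonSampling is due to Aaronson and Arkhipov [AA]. Much of the work following [KK] uses the decay of high-degree terms to simulate noisy samplers; see [Sh, OJF]. Polynomial-time simulation at any fixed loss rate, for random networks, was recently obtained in [GJ, Li]. These arguments rest on second moments for particular input states. Our question concerns lower bounds on the effect of noise that hold for every amplitude.

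### 2.3 Moments of homogeneous polynomials

Azmoodeh, Malicet, Mijoule and Poly [AMMP] showed that the even moments of a normalized Wiener chaos are at least the Gaussian ones. Galatan [Ga] recently proved sharp comparisons for other moments of real and complex chaoses, including $\mathbb E|P|\le\sqrt\pi/2$. This is the case $\epsilon=1$ of the second bound in Theorem 1(ii), and we claim no novelty for moment bounds at $\epsilon=1$.

The point of (ii) is that the same constant appears as soon as $\epsilon\gg1/n$, when $X$ and $Y$ may be almost equal. This is not a consequence of $P(X)$ and $P(Y)$ being nearly orthogonal. For example, $P_\pm=(z_1^n\pm z_2^n)/\sqrt{2\,n!}$ are orthogonal, yet $\mathbb E|P_+P_-|\ge1-2^{-n}$.

Barthe and Cordero-Erausquin [BC] proved that circular plurisubharmonic functions are positively correlated. Our proof of (i) combines their second-derivative formula with the Cauchy–Schwarz inequality. Their monotonicity argument could also replace Proposition 4 in the proof of (iii) when $\phi$ is convex in $\ln t$. It does not cover threshold functions, which are what Theorem 2 needs.

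## 3 Noise sensitivity: inequalities at every noise level

### Proof of Theorem 1(i)

The upper bound follows from $\mathbb E|P(X)-P(Y)|^2=2(1-\sqrt q)$.

For the lower bound, fix $a>0$ and let $u=\sqrt{f+a}$. This function is circular and smooth, and its derivatives have polynomial growth. Direct differentiation gives
$$\partial_i\bar\partial_ju=\omega\,\partial_iP\,\overline{\partial_jP},\qquad \omega=\frac{f+2a}{4u^3}\ge\frac1{4u}.$$
Put $s=\rho^2$ and $\Gamma(s)=\mathbb E[u(X)u(Y)]=\sum_kW_k(u)s^k$. Let $G=\sum_j\partial_jP(X)\overline{\partial_jP(Y)}$, so that $\mathbb EG=n\rho^{n-1}$. Then
$$(s\Gamma')'=\sum_kk^2W_k(u)s^{k-1}=\sum_{i,j}\langle\partial_i\bar\partial_ju,\,T_\rho\,\partial_i\bar\partial_ju\rangle=\mathbb E\big[\omega(X)\omega(Y)|G|^2\big].$$
By Cauchy–Schwarz, the right side is at least
$$\frac{|\mathbb EG|^2}{16\,\Gamma(s)}\ge\frac{n^2s^{n-1}}{16(1+a)}.$$
Integrate from $0$ to $s$, divide by $s$, and integrate from $1-\epsilon$ to $1$. The result is
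$$\mathbb E(u(X)-u(Y))^2=2\big(\Gamma(1)-\Gamma(1-\epsilon)\big)\ge\frac{1-q}{8(1+a)}.$$
Now let $a\to0$. ∎

### Proof of Theorem 1(iii)

**The noisy function as a mixture.** For $0\le k\le n$ let
$$f_k=\frac{(n-k)!}{n!}\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}P|^2 .$$
Orthogonality of monomials gives $\mathbb Ef_k=1$. Also $f_0=f$ and $f_n\equiv1$. By Taylor's formula and homogeneity,
$$P(\rho z+\sqrt\epsilon\,U)=\sum_\alpha\epsilon^{|\alpha|/2}\rho^{\,n-|\alpha|}\,\partial^\alpha P(z)\frac{U^\alpha}{\alpha!}.$$
The $U^\alpha$ are orthogonal, with squared norm $\alpha!$. Hence
$$g=\sum_{k=0}^n\binom nk\epsilon^k(1-\epsilon)^{n-k}f_k. \tag{4}$$
In particular $g>0$. We next compare the $f_k$ on a sublevel set of $f$.

**A spectral gap that grows with the charge.**

**Proposition 4.** *Let $t>0$ and let $d\ge0$ be an integer. If $u$ is locally Lipschitz, has charge $-d$, and $u,\bar\partial u\in L^2(\gamma)$, then*
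$$d\int_{f<t}|u|^2\,d\gamma\le\int_{f<t}|\bar\partial u|^2\,d\gamma .$$

The method is Hörmander's [Hö]. Circular symmetry was used to eliminate holomorphic functions by Berndtsson [Be]. Improving a Poincaré constant by applying the inequality to derivatives is an idea of Cordero-Erausquin, Fradelizi and Maurey [CFM], for even functions. Here that step can be repeated $d$ times.

*Proof.* For an integer $\ell\ge1$ let $\Phi=|z|^2+(f/t)^\ell$. This function is circular. Its complex Hessian is at least the identity, since $f^\ell=|P^\ell|^2$. We prove that $d\|u\|^2\le\|\bar\partial u\|^2$ in $L^2(e^{-\Phi}dz)$. The proposition then follows by dominated convergence as $\ell\to\infty$, because $\{f=t\}$ is a null set.

We use induction on $d$; the case $d=0$ is trivial. The adjoint of $\bar\partial_j$ is $\bar\partial_j^*=-\partial_j+\partial_j\Phi$, and $[\bar\partial_k,\bar\partial_j^*]=\partial_j\bar\partial_k\Phi$. Put $\Box=\sum_j\bar\partial_j^*\bar\partial_j$.

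Let $v$ be smooth, compactly supported and of charge $-d$. Then $v_j=\bar\partial_jv$ has charge $-(d-1)$, and $\bar\partial_kv_j=\bar\partial_jv_k$. Integration by parts and the induction hypothesis give
$$\|\Box v\|^2=\sum_{j,k}\langle\bar\partial_k\bar\partial_j^*v_j,v_k\rangle=\sum_j\|\bar\partial v_j\|^2+\sum_{j,k}\langle(\partial_j\bar\partial_k\Phi)v_j,v_k\rangle\ge d\,\|\bar\partial v\|^2 .$$
Therefore
$$|\langle u,\Box v\rangle|=|\langle\bar\partial u,\bar\partial v\rangle|\le d^{-1/2}\|\bar\partial u\|\,\|\Box v\|.$$
It remains to show that these functions $\Box v$ are dense among the $L^2$ functions of charge $-d$.

Suppose $w$ has charge $-d$ and is orthogonal to all of them. Since $\Box$ commutes with rotations, $w$ is orthogonal to $\Box v$ for every test function $v$. Thus $\Box w=0$, and $w$ is smooth by ellipticity. For a real, smooth, compactly supported $\zeta$,
$$0=\langle\Box w,\zeta^2w\rangle=\|\zeta\bar\partial w\|^2+2\langle\zeta\bar\partial w,\,w\,\bar\partial\zeta\rangle,$$
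so $\|\zeta\bar\partial w\|\le2\|w\,\bar\partial\zeta\|$. Letting $\zeta\uparrow1$ with $\|\bar\partial\zeta\|_\infty\to0$ shows that $w$ is entire. An entire function of negative charge is zero. ∎

**An identity for $f_1$.** The next lemma is an integration by parts of the kind used in the Malliavin–Stein method [NP].

**Lemma 5.** *For $t>0$ and every bounded real Lipschitz function $w$,*
$$\big|\mathbb E[w\min(f,t)]-\mathbb E[w f_1\mathbf 1_{f<t}]\big|\le n^{-1/2}\,\mathbb E\big[\sqrt{ff_1}\,|\bar\partial w|\big].$$

*Proof.* The function $B=\bar P\min(1,t/f)$ is locally Lipschitz. It equals $\bar P$ on $\{f<t\}$ and the holomorphic function $t/P$ on $\{f>t\}$. So $\bar\partial_jB=\overline{\partial_jP}\,\mathbf 1_{f<t}$ almost everywhere. Euler's identity $nP=\sum_jz_j\partial_jP$ and integration by parts give
$$\mathbb E[wPB]=\frac1n\sum_j\mathbb E[\partial_jP\;\bar\partial_j(wB)]=\mathbb E[wf_1\mathbf 1_{f<t}]+\frac1n\,\mathbb E\Big[B\sum_j\partial_jP\,\bar\partial_jw\Big].$$
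Finally, $PB=\min(f,t)$, $|B|\le\sqrt f$, and $\sum_j|\partial_jP|^2=nf_1$. ∎

**Comparing the terms of the mixture.** Let $k<n$. Apply Proposition 4 to $u=\bar Q$, where $Q$ is a $k$-th partial derivative of $P$, so that $d=n-k$. Summing over $Q$ gives $\mathbb E[f_k\mathbf 1_{f<t}]\le\mathbb E[f_{k+1}\mathbf 1_{f<t}]$. Together with Lemma 5 for $w=1$, this yields
$$\mathbb E\min(f,t)=\mathbb E[f_1\mathbf 1_{f<t}]\le\mathbb E[f_2\mathbf 1_{f<t}]\le\dots\le\mathbb E[f_n\mathbf 1_{f<t}]=\Pr(f<t). \tag{5}$$
By (4),
$$\mathbb E[g\mathbf 1_{f<t}]\ge q\,\mathbb E[f\mathbf 1_{f<t}]+(1-q)\,\mathbb E\min(f,t). \tag{6}$$

Let $f^*$ have the law of $f$ under $f\,d\gamma$, and let $V$ be independent and uniform on $[0,1]$. The right side of (6) equals $q\Pr(f^*<t)+(1-q)\Pr(Vf^*<t)$. So the law of $f$ under $g\,d\gamma$ is stochastically dominated by this mixture. Since $\mathbb E\phi(Vf^*)=\mathbb E\int_0^f\phi$, part (iii) follows. ∎

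**Proof of Corollary 3.** The first bound is (iii) with $\phi(t)=t$. For the second, subtract $\mathbb E[f\mathbf 1_{f<t}]$ from both sides of (6). The lower bound in (2) is (iii) with $\phi=\ln$. For the upper bound, $\ln f$ is subharmonic, so $\mathbb E[\ln f(Y)\mid X]\ge\ln f(\rho X)=\ln f(X)+\ln q$. ∎

## 4 Noise sensitivity: the optimal constants

**A criterion for convex order.** The case $e\equiv0$ of the next lemma is the classical comparison of "new worse than used in expectation" laws with the exponential law [BP].

**Lemma 6.** *Let $V\ge0$ have mean $a\in(0,\infty)$. Put $S(t)=\Pr(V>t)$, $m(t)=\mathbb E\min(V,t)$ and $e=(m/a-1+S)_+$. For $0<\eta<1$,*
$$\sup_t\big(m(t)-a(1-e^{-t/a})\big)\le\int_0^\infty e(t)\,dt\le2\eta a+\int_{\{S(t)\ge\eta,\ t\ge\eta a\}}e(t)\,dt .$$

*Proof.* The difference $r(t)=m(t)-a(1-e^{-t/a})$ satisfies $r(0)=0$ and $r'+r/a=m/a-1+S\le e$. This gives the first inequality.

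Let $G(t)=\int_t^\infty S$. Then $e=(S-G/a)_+\le S\le1$, so the range $t<\eta a$ contributes at most $\eta a$. If $S(t)<\eta$ and $e(t)>0$, then $G(t)<\eta a$. These $t$ contribute at most $\int_{\{G<\eta a\}}S\le\eta a$. ∎

For $V=f(X)$, inequality (5) says that $e\equiv0$. Thus $D_1=0$: *every squared amplitude dominates $\xi$ in convex order.* To treat small $\epsilon$, we repeat the proof of (5) with a cutoff supported where its conditional version fails.

### Proof of Theorem 2

Write $K_x=T_\rho$ with $\rho=e^{-x/2n}$. This is a self-adjoint semigroup in $x$, and $K_x$ corresponds to $q=e^{-x}$.

First, $\mathbb ED_\epsilon$ is nonincreasing in $\epsilon$. Indeed, for every $t$,
$$T_\rho\min(f,t)\le g(1-e^{-t/g})+D_\epsilon .$$
Apply a further noise operator to both sides, and use Jensen's inequality for the concave function $a\mapsto a(1-e^{-t/a})$. Then take the supremum over $t$ and the expectation.

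Suppose the theorem fails. Then there are $\eta\in(0,1)$ and a sequence of amplitudes and noise levels with
$$\epsilon n\to\infty,\qquad\mathbb ED_\epsilon\ge3\eta. \tag{7}$$
In particular $n\to\infty$. We suppress the index of the sequence. Below, $o(\cdot)$ and $\limsup$ refer to this sequence, with all other parameters fixed.

**Step 1: choosing a noise level.** Work on $\mathbb C^N\times(0,\infty)$ with the measure $d\lambda=d\gamma(z)\,dt$. Norms and inner products are now those of $L^2(\lambda)$, and $K_x$ acts on the variable $z$.

Let $R(z,t)=f(z)/t$, so that $\lambda(R>b)=1/b$. Let $\mathcal F$ be the countable family consisting of $\mathbf 1_{R>1}$ and the functions $R\wedge M=\min(R,M)$ for $M=1,2,\dots$. Their squared norms are $1$ and $2M$.

Pass to a subsequence on which $\|K_xF\|^2$ has a limit $\Theta_F(x)$ for every $F\in\mathcal F$ and every integer $x\geq1$. Each $\Theta_F$ is nonincreasing, so it has a limit $\Theta_F(\infty)$. By a diagonal argument, choose integers $y\le\epsilon n$ that tend to infinity along the sequence so slowly that $\|K_yF\|^2\to\Theta_F(\infty)$ for all $F\in\mathcal F$.

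For $x\le y$, the Hermite expansion gives $\|K_xF-K_yF\|^2\le\|K_xF\|^2-\|K_yF\|^2$. Hence, with $x$ ranging over integers,
$$\lim_{x\to\infty}\ \limsup\|K_xF-K_yF\|=0\qquad(F\in\mathcal F). \tag{8}$$

The noise level of $K_y$ is $1-e^{-y/n}$, which lies between $y/2n$ and $\epsilon$. By monotonicity, we may replace $\epsilon$ by this level and keep (7). From now on $g=K_yf$. Put
$$S=K_y\mathbf 1_{R>1},\qquad\mu_M=K_y(R\wedge M),\qquad e_M=\mu_1-(1-S)\mu_M\le1 .$$
Thus $S(z,t)=\Pr(f(Y)>t\mid X=z)$ and $\int S\,d\lambda=1$. Moreover,
$$\mu_M(z,t)=\frac1t\int_0^{Mt}S(z,s)\,ds\le\frac{g(z)}t. \tag{9}$$

**Step 2: the cutoff.** Let $\Lambda=\{S\ge\eta,\ t\ge\eta g\}$, so that $\lambda(\Lambda)\le1/\eta$. Apply Lemma 6 to the conditional law of $f(Y)$. Its function $e$ equals $(t/g)\big(\mu_1-(1-S)g/t\big)_+$. On $\Lambda$, Markov's inequality gives $t/g\le1/\eta$. By (9) we obtain, for every $M$,
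$$\mathbb ED_\epsilon\le2\eta+\frac1\eta\int_\Lambda(e_M)_+\,d\lambda. \tag{10}$$

Fix Lipschitz functions $\theta_1,\theta_2:[0,\infty)\to[0,1]$ as follows: $\theta_1$ vanishes below $\eta/2$ and equals $1$ above $\eta$, while $\theta_2$ equals $1$ below $1/\eta$ and vanishes above $2/\eta$. For integers $M'\ge M$ with $M'>4/\eta^2$, define
$$\chi=\theta_1(S)\,\theta_2(\mu_{M'})\,(e_M)_+\in[0,1],\qquad\Lambda'=\{S\ge\eta/2,\ \mu_{M'}\le2/\eta\}.$$
The function $\chi^2e_M$ is nonnegative, and by (9) it equals $(e_M)_+^3$ on $\Lambda$. So (7), (10) and Hölder's inequality give
$$\int\chi^2e_M\,d\lambda\ge\eta^8. \tag{11}$$
We will contradict (11) by choosing $M$ and $M'$ suitably. We need three properties of the cutoff.

(a) The functions $\chi$, $\chi^2$ and $\chi^2\mu_M$ are circular in $z$. They are Lipschitz in $z$ with constant $o(\sqrt n)$, uniformly in $t$. This follows from (3), since they are fixed Lipschitz functions of the bounded quantities $S,\mu_1,\mu_M,\mu_{M'}$, and $\epsilon n\to\infty$. They vanish outside $\Lambda'$, and so do their $z$-gradients.

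(b) $\lambda(\Lambda')\le\lambda(S\ge\eta/2)\le2/\eta$.

(c) For every $z$ we have $\int\mathbf 1_{\Lambda'}(z,t)\,dt/t\le C$, where $C=\ln(4/\eta^2)$. To see this, suppose $(z,t)$ and $(z,t')$ lie in $\Lambda'$ with $t<t'$. Then (9) gives
$$\frac2\eta\ge\mu_{M'}(z,t)\ge\frac\eta2\min\Big(M',\frac{t'}t\Big),$$
so $t'/t\le4/\eta^2$.

The bounds in (b) and (c) do not depend on $M$ or $M'$.

**Step 3: the inequality with the cutoff.** Put
$$a_k=\int\chi^2\,\mathbf 1_{R<1}\,\frac{f_k}t\,d\lambda .$$
By (c), $a_k\le C$.

Fix $k$. For each $t$, apply Proposition 4 to $u=\chi(\cdot,t)\bar Q$, where $Q$ is a $k$-th partial derivative of $P$. Here $\bar\partial u=\chi\,\overline{\partial Q}+\bar Q\,\bar\partial\chi$. Sum over $Q$, integrate against $dt/t$, and use the triangle inequality in $L^2$:
$$\sqrt{a_k}\le\sqrt{a_{k+1}}+\Big(\frac1{n-k}\int|\bar\partial\chi|^2\,\frac{f_k}t\,d\lambda\Big)^{1/2}=\sqrt{a_{k+1}}+o(1).$$
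The last step uses (a) and (c). Thus $a_1\le a_k+o(1)$ for every fixed $k\ge1$.

Next apply Lemma 5 with $w=\chi^2(\cdot,t)$ and integrate against $dt/t$. By (a), (c) and $\mathbb E\sqrt{ff_1}\le1$,
$$\int\chi^2(R\wedge1)\,d\lambda=a_1+o(1).$$

For fixed $x$, the coefficients of $K_xf$ in (4) tend to the Poisson weights $e^{-x}x^k/k!$. Hence $\int\chi^2\mathbf 1_{R<1}K_xR\,d\lambda\ge(1-e^{-x})a_1-o(1)$. We conclude that
$$\int\chi^2(R\wedge1)\,d\lambda\le\int\chi^2\,\mathbf 1_{R<1}\,K_xR\,d\lambda+Ce^{-x}+o(1). \tag{12}$$

**Step 4: passing to conditional averages.** Let $w$ be $\chi^2$ or $\chi^2\mu_M$. For fixed $x'$, the Hermite expansion, (a) and (b) give
$$\|K_{x'}w-w\|^2\le\frac{x'}n\|\bar\partial w\|^2=o(1).$$
So for fixed $x,x'\ge0$ and $F\in\mathcal F$, both $\langle w,K_xF\rangle$ and $\langle w,K_{x'}F\rangle$ equal $\langle w,F\rangle+o(1)$. Since $\|w\|$ is bounded, letting $x'\to\infty$ and using (8) gives
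$$\langle w,K_xF\rangle=\langle w,K_yF\rangle+o(1)\qquad(x\ge0\text{ fixed},\ F\in\mathcal F). \tag{13}$$
In particular, the left side of (12) is $\int\chi^2\mu_1\,d\lambda+o(1)$. On the right side, split
$$R=(R\wedge M)+(R\wedge M'-R\wedge M)+(R-M')_+$$
and bound the three contributions.

*Small values.* Let $\kappa_M(x)=\sqrt{2/\eta}\,\limsup\|K_x(R\wedge M)-\mu_M\|$. By (8), this tends to $0$ as $x\to\infty$. By Cauchy–Schwarz and (b), the first contribution is at most $\int\chi^2\mu_M\mathbf 1_{R<1}\,d\lambda+\kappa_M(x)+o(1)$. Apply (13) at time $0$, with $w=\chi^2\mu_M$ and $F=\mathbf 1_{R>1}$. The bound becomes
$$\int\chi^2(1-S)\mu_M\,d\lambda+\kappa_M(x)+o(1).$$

*Intermediate values.* Dropping the factor $\mathbf 1_{R<1}$ and using (13), the second contribution is at most $\int\chi^2(\mu_{M'}-\mu_M)\,d\lambda+o(1)$. Define
$$J_M=\int_{S\ge\eta/2}\min(\mu_M,2/\eta)\,d\lambda\le\frac4{\eta^2}.$$
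Pass to a further subsequence on which every $J_M$ has a limit $j_M$. These limits increase to a finite $j_\infty$. On $\Lambda'$ we have $\mu_M\le\mu_{M'}\le2/\eta$. So the second contribution is at most
$$J_{M'}-J_M+o(1)\le j_\infty-j_M+o(1).$$

*Large values.* Let $Y'$ be the noise of $X$ corresponding to $K_x$. For every $t$,
$$\mathbf 1_{f(X)<t}\,\big(f(Y')-M't\big)_+\le\frac{\big(f(Y')-f(X)\big)_+}{\ln M'}\,\ln\frac{f(Y')}{f(X)}.$$
The pair $(X,Y')$ is exchangeable, so the expectation of the right side is $\mathbb E\big[f(X)\ln\frac{f(X)}{f(Y')}\big]/\ln M'$. By (2), this is at most $x/\ln M'$. By (c), the third contribution is therefore at most $Cx/\ln M'$.

**Step 5: the contradiction.** Substituting these bounds in (12) gives
$$\limsup\int\chi^2e_M\,d\lambda\le(j_\infty-j_M)+\big(\kappa_M(x)+Ce^{-x}\big)+\frac{Cx}{\ln M'}.$$
Choose first $M$, then $x$, and then $M'$, so that each of the three terms is less than $\eta^8/3$. This contradicts (11). ∎

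### Proof of Theorem 1(ii)

For the bound on $h$ we may assume $h\ge0$. Since $|a-b|=a+b-2\min(a,b)$ and $\min_b\mathbb E|\xi-b|=\ln2$,
$$\mathbb E\big[\,|f(Y)-h(X)|\ \big|\ X\big]\ge\mathbb E_\xi|g(X)\xi-h(X)|-2D_\epsilon(X)\ge g(X)\ln2-2D_\epsilon(X).$$
Take expectations and apply Theorem 2.

For the other two bounds, realize $X$ and $Y$ as conditionally independent $\epsilon'$-noises of one Gaussian vector. Here $(1-\epsilon')^2=1-\epsilon$, so $\epsilon'\ge\epsilon/2$. Condition on that vector, and replace first $f(X)$ and then $f(Y)$ by an independent exponential variable with the same conditional mean. For each $b>0$ this gives
$$\mathbb E\min(f(X),bf(Y))\le\mathbb E\min(\xi_1,b\xi_2)+(1+b)\,\mathbb ED_{\epsilon'}=\frac b{1+b}+o(1).$$
Taking $b=1$ proves $\mathbb E|f(X)-f(Y)|\ge1-o(1)$.

Finally, $\sqrt{uv}=\frac14\int_0^\infty\min(u,bv)\,b^{-3/2}\,db$ for $u,v\ge0$. The expectation above is also at most $\min(1,b)$. Dominated convergence therefore gives
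$$\mathbb E|P(X)P(Y)|\le\frac14\int_0^\infty\frac{db}{\sqrt b\,(1+b)}+o(1)=\frac\pi4+o(1).\qquad∎$$

### 4.1 Discussion

**Sharpness.** Consider the family (1), with $n$ and $\epsilon$ fixed. The pair $(P_N(X),P_N(Y))$ converges, with all moments, to a pair $(Z_1,Z_2)$ of jointly complex Gaussian variables with unit variances and $\mathbb EZ_1\bar Z_2=\sqrt q$. As $q\to0$ these become independent. We have
$$\mathbb E|\xi_1-\xi_2|=1,\qquad\mathbb E\sqrt{\xi_1\xi_2}=\frac\pi4,\qquad\mathbb E|\xi-\ln2|=\ln2,$$
so no constant in (ii) can be improved.

For $k\ge1$, the function $f_k=N^{-1}\sum_j|z_j|^{2(n-k)}/(n-k)!$ tends to $1$ in $L^2$. So $g-(qf+1-q)\to0$ by (4), as stated in the introduction. For bounded $\phi$, both sides of (iii) then tend to $q\,\mathbb E[\xi\phi(\xi)]+(1-q)\,\mathbb E\phi(\xi)$.

**Averaged noise.** The lower bound on $\mathbb E|f-g|$ in Corollary 3 needs some dependence on $P$. By (4), the derivative of $K_xf$ at $x=0$ is $f_1-f_0$. Hence $\mathbb E|K_xf-f|\le x\,\mathbb E|f_1-f_0|$. For $P=z^n/\sqrt{n!}$ we have $f_0=f_1|z|^2/n$, and under $f_1\,d\gamma$ the variable $|z|^2$ has mean and variance $n$. Thus $\mathbb E|f_1-f_0|\le n^{-1/2}$. For this amplitude and $1/n\ll\epsilon\ll1/\sqrt n$, the value $f(Y)$ is far from $f(X)$ in $L^1$, although $g$ is close to $f$.

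**BosonSampling with arbitrary input.** Let $\psi$ be any unit vector in $\mathrm{Sym}^n(\mathbb C^\ell)$. Let $A$ be an $m\times\ell$ complex Gaussian matrix, and let $B$ be an $\epsilon$-noise of $A$. For an output Fock state $\sigma$, with or without collisions, put
$$p_A(\sigma)=\frac{|\langle\sigma,A^{\otimes n}\psi\rangle|^2}{m(m+1)\cdots(m+n-1)},\qquad\nu(A)=\sum_\sigma p_A(\sigma).$$
Wick's formula reads $\mathbb E(A^*A)^{\otimes k}=\sum_{\pi\in S_k}m^{\mathrm{cyc}(\pi)}\pi$, where $\pi$ permutes tensor factors. It gives $\mathbb E\nu=1$ and $\mathbb E\nu^2\le(1+n/m)^n$.

Each $p_A(\sigma)$ is a multiple of a squared amplitude. Summing (ii) over $\sigma$ shows that, for every $m$,
$$\mathbb E\sum_\sigma|p_A(\sigma)-p_B(\sigma)|\ge1-o(1)\qquad\text{when }\epsilon n\to\infty .$$
These weights sum to one only on average. If also $m\gg n^2$, then $\mathbb E|\nu-1|\to0$, and the normalized distributions have expected variation distance at least $\frac12-o(1)$.

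**The full noise profile.** We conjecture that $\mathbb E|f(X)-f(Y)|\ge\sqrt{1-q}$ for every amplitude and every $\epsilon$. This is the limiting value for the family (1). Theorem 1(ii) proves it asymptotically as $\epsilon n\to\infty$, and the appendix proves it for multilinear amplitudes.

## 5 Conclusion

The noise threshold $1/n$ found in [KK] for the permanent holds for the modulus of every homogeneous holomorphic polynomial of degree $n$. Above that threshold, a noisy copy of the input leaves at least an exponential variable's worth of uncertainty in $|P|^2$, in the sense of convex order and up to a vanishing error. It remains open to find a rate in Theorem 2, the exact profile for bounded $\epsilon n$, and an analogue for real Wiener chaos.

## Appendix: Multilinear amplitudes

**Proposition 7.** *Suppose the variables split into $n$ blocks and the amplitude $P$ is linear in each block. Then $\mathbb E|f(X)-f(Y)|\ge\sqrt{1-q}$ for every $\epsilon$.*

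Taking the rows as blocks, this covers permanents, determinants, and permanents with repeated columns.

*Proof.* Let $T^{(i)}$ apply noise with correlation $\rho^n=\sqrt q$ to block $i$ only, and let $Y^{(i)}$ be the resulting vector. Consider a Hermite polynomial whose degrees in the blocks are $k_1,\dots,k_n$. Its eigenvalue is $\rho^{k_1+\dots+k_n}$ under $T_\rho$, and $\rho^{nk_i}$ under $T^{(i)}$. By the AM–GM inequality,
$$\langle F,T_\rho F\rangle\le\frac1n\sum_i\langle F,T^{(i)}F\rangle\qquad(F\in L^2(\gamma)).$$
Take $F=\mathbf 1_{f>t}$ and integrate over $t$. This bounds $\mathbb E\min(f(X),f(Y))$ from above, and gives
$$\mathbb E|f(X)-f(Y)|\ge\frac1n\sum_i\mathbb E|f(X)-f(Y^{(i)})|.$$
Given the other blocks, $(P(X),P(Y^{(i)}))$ has the law of $s_i(Z_1,Z_2)$, where $\mathbb Es_i^2=1$ and $Z_1,Z_2$ are as in Section 4.1. Diagonalizing the Hermitian form shows that $|Z_1|^2-|Z_2|^2$ has the law of $\sqrt{1-q}\,(\xi_1-\xi_2)$. So every term in the sum equals $\sqrt{1-q}$. ∎
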